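# Completeness of model-assisted Z-estimation for evaluating average and individual treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-assisted approach uses working models to sharpen the analysis of a randomized experiment without assuming that they are true. In this paper we prove a converse: to first order, randomization-based inference has no other source of precision. Consider any smooth Z-estimand, any balanced design, and any confidence region whose coverage is guaranteed by randomization. The covariates are unrestricted, and no form, stability or limiting distribution is assumed for the region. We show that such a strategy determines a working model with $e^{o(N)}$ candidates for a population of $N$ units. With this model, complete randomization followed by model-assisted Z-estimation is asymptotically at least as precise at *every* regular finite population. The outcomes take finitely many values, and the competing strategy is evaluated on a random fraction of the units that may vanish arbitrarily slowly; the result is false if this fraction equals one. We thereby characterize exactly the precision that such strategies can achieve, for average effects and for working models of individual effects. The main tool is an exact representation of de Finetti type for arbitrary sets of finite populations.

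## 1. Introduction

Following Neyman (1923) and Fisher (1935), an experiment can be analyzed by treating the potential outcomes as fixed and the treatment assignment as the only random quantity. Statistical models then serve only as working devices. Qu, Du and Li (2024) developed Z-estimation in this framework, compared three ways of using a working model, and recommended the model-assisted one. They found the best parameter within a given family of adjustment functions, and remarked that the family itself also matters. Their recommendation raises a basic question. Does an analyst lose anything by considering only model-assisted methods?

For a fixed superpopulation, the answer is known. Regular asymptotically linear estimators are equivalent to augmented Z-estimators (Robins, Rotnitzky and Zhao 1994; Zhang, Tsiatis and Davidian 2008), and the efficiency bound (Hahn 1998) extends to broad classes of designs (Armstrong 2022; Bai et al. 2023). A fixed finite population has no such bound, because an unbiased estimator can be tailored to have zero variance at any one population (Godambe 1955). Optimality results therefore average over a model (Godambe and Joshi 1965), consider the worst population (Aronow and Lopatto 2026; Sudijono, Dobriban and Tchetgen Tchetgen 2026), or compare estimators of a prescribed form (Lin 2013; Cohen and Fogarty 2024). Other work justifies increasingly flexible adjustments (Guo and Basse 2023; Li and Zhao 2026; Wang and Chan 2026). Closest to our question, Spiess (2025) represents exactly unbiased estimators of the average effect as sample-splitting adjustments. That representation concerns the algebraic form of point estimators, and does not address the width of confidence regions.

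We first prove a structure theorem for finite populations. Any set of populations can be covered by subexponentially many models with independent outcomes, in such a way that no experiment on a small fraction of the units can distinguish the set from slightly contaminated versions of these models. The proof starts from the correlation rounding inequality (Raghavendra and Tan 2012; Manurangsi and Raghavendra 2017; Jain, Koehler and Risteski 2019), which gives approximate independence. The new step turns approximate independence into exact conditional independence.

We then deduce that model-assisted Z-estimation is complete. Each valid combination of design and confidence region is matched, population by population, by a completely randomized experiment (CRE) with a model-assisted analysis. The ingredients of that analysis are known: augmented estimating equations, sharp variance bounds (Aronow, Green and Lee 2014; Mikhaeil and Green 2024), and dual bounds that remain valid under misspecification (Ji, Lei and Spector 2023). Our contribution is to show that these ingredients exhaust what can be done.

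## 2. Notation and Framework

### 2.1. Potential outcomes, covariates and Z-estimands

There are $N$ units. Unit $i$ has known covariates $X_i$ in an arbitrary space that may change with $N$, and its label counts as a covariate. Its potential outcomes form the pair $w_i=(Y_i(1),Y_i(0))\in\mathcal W=\mathcal Y^2$. We call $w=(w_1,\ldots,w_N)$ a population. Under assignment $Z_i\in\{0,1\}$ we observe $Y_i=Y_i(Z_i)$. The intended treatment and control proportions are $r_1$ and $r_0=1-r_1$.

We write $E_S$ for the average over units $i$ in a set $S$, and $E_N$ for the average over all units. For a distribution $\nu$ on $\mathcal W$, $\nu(f)$ is the expectation of $f$. Limits are taken as $N\to\infty$, and dependence on $N$ is usually implicit.

As in Qu, Du and Li (2024), the target is defined by estimating functions $\psi_{zi}(\theta)=\psi_z(Y_i(z),X_i;\theta)\in\mathbb R^p$, which we view as functions of $w_i$. Define
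$$
\bar\psi_i=r_1\psi_{1i}+r_0\psi_{0i},\qquad \Delta_i=\psi_{1i}-\psi_{0i},\qquad \Psi_S(\theta)=E_S\{\bar\psi_i(\theta)\}.
$$
The Z-estimand $\theta_S$ is the root of $\Psi_S$. When $S$ contains all units, we write $\Psi_N$ and $\theta_N$. A dot denotes a derivative in $\theta$.

**Condition 1** (Boundedness and smoothness). The set $\mathcal Y$ is fixed and finite, with at least two elements. The parameter space $\Theta\subset\mathbb R^p$ is fixed, compact and convex. Both $r_1$ and $r_0$ are bounded away from zero. The functions $\psi_1,\psi_0$ and their first two derivatives are continuous in $\theta$ and uniformly bounded.

Condition 1 is assumed throughout. We call a map $\Psi$ on $\Theta$ *$c$-regular*, for $c>0$, if it has a root $\theta^*$ such that $\Theta$ contains the open ball of radius $c$ about $\theta^*$ and
$$\|\Psi(\theta)\|\ge c\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta .$$
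A sequence of populations is *regular* if, for some $c>0$, $\Psi_N$ is $c$-regular for all large $N$.

### 2.2. Designs, confidence regions and precision

A *strategy of size $n$* specifies a design and a confidence region $\mathcal C$ for every set $S$ of $n$ units. The design is a distribution for $(Z_i:i\in S)$ that may depend on the covariates. The region is any function of $S$, the covariates, the assignments and the observed outcomes in $S$. A strategy is *valid* if it satisfies the next two conditions.

**Condition 2** (Balance). $E_S\{(Z_i-r_1)a_i\}\to0$ in probability, uniformly over $S$ and constants $a_i\in[-1,1]$.

**Condition 3** (Randomization-based coverage). For every $c>0$, we have $\mathrm{pr}(\theta_S\in\mathcal C)\ge1-\alpha-o(1)$, uniformly over fixed $S$ and fixed $w$ for which $\Psi_S$ is $c$-regular.

Here $\alpha\in(0,1)$ is fixed. Condition 2 covers the CRE, stratified and paired designs with treatment proportion $r_1$, and rerandomization with acceptance probability $e^{-o(n)}$.

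To measure precision, fix a seminorm $\|\cdot\|_\circ$ on $\mathbb R^p$ and let $\mathrm{rad}(\mathcal C)=\inf_x\sup_{\theta\in\mathcal C}\|\theta-x\|_\circ$. This covers intervals for one contrast, ellipsoids and simultaneous intervals. For a bounded nonnegative sequence $t_N$, a strategy *achieves radius $t_N$* along a sequence of populations if
$$
\sqrt n\,\mathrm{rad}(\mathcal C)\le t_N+o_{\rm pr}(1)
$$
when it is run on a uniformly random set $S$ of $n$ units. Competing strategies will be evaluated at any size satisfying
$$
n/N\to0,\qquad n/\log N\to\infty. \tag{1}
$$
The ratio $n/N$ may vanish arbitrarily slowly. For example, a guarantee that requires a complexity $s\ge1$ to be $o(N)$ also has its requirement met at size $n=(sN)^{1/2}$. Gains that appear only when the complexity is proportional to $N$ are outside our scope.

## 3. Working Models for Arbitrary Finite Populations

A *candidate* is a vector $\mu=(\mu_1,\ldots,\mu_N)$ of distributions on $\mathcal W$, one for each unit. A *working model* $\mathcal P$ is a finite set of candidates. A *check* is a vector $f=(f_1,\ldots,f_N)$ of real functions on $\mathcal W$. Given a list $\mathcal F_\mu$ of checks for each candidate, the lack of fit of $\mu$ at $w$ is
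$$
d(\mu,w)=\max_{f\in\mathcal F_\mu}\big|E_N\{f_i(w_i)\}-E_N\{\mu_i(f_i)\}\big|. \tag{2}
$$

Let $\mathcal A\subset\mathcal W^N$ be a set of populations. Draw $W$ from a distribution on $\mathcal A$, and independently draw a uniform set $S$ of $n$ units. We say that $\mathcal A$ *imitates $\mu$ within $\varepsilon$* if the distribution on $\mathcal A$ can be chosen so that $(S,W_S)$ has exactly the law produced by the following two steps.

1. Draw $S$, a subset $U\subset S$ and values $(W_i:i\in U)$ from some joint distribution with $E|U|\le\varepsilon n$.
2. Given these, draw $W_i\sim\mu_i$ independently for $i\in S\setminus U$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $K=K(\varepsilon,|\mathcal Y|)$ with the following property. Suppose that $N\ge Kn$ and that each list $\mathcal F_\mu$ has at most $e^n$ checks, with values in $[0,1]$. Then, for every $\mathcal A\subset\mathcal W^N$, there is a working model $\mathcal P$ with $|\mathcal P|\le Ne^{Kn}$ such that*

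*(a) every $w\in\mathcal A$ satisfies $d(\mu,w)\le\varepsilon$ for some $\mu\in\mathcal P$;*

*(b) $\mathcal A$ imitates every $\mu\in\mathcal P$ within $\varepsilon$.*

By (b), a method that performs well throughout $\mathcal A$ must also perform well under independent outcomes, where classical lower bounds apply. By (a), those bounds can be carried back to each population in $\mathcal A$.

The exactness in (b) is what allows arbitrary methods. Correlation rounding alone gives closeness in total variation only for $n=o(\sqrt N)$. For larger $n$ it gives closeness in average Hamming distance, as do the decompositions of Austin (2020). This permits a few outcomes to be altered *after* the others are drawn, and a confidence region can react to a single such change. In Theorem 1, the exceptional units are fixed *before* the others are drawn.

## 4. Model-assisted Z-estimation under Randomization

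### 4.1. Model-based radii and model checks

For invertible $\Gamma$ and positive semidefinite $V$, let $\rho(\Gamma,V)$ be the $1-\alpha$ quantile of $\|G\|_\circ$, where
$$G\sim\mathcal N\big(0,\ r_1r_0\Gamma^{-1}V(\Gamma^{-1})^\top\big).$$

For a candidate $\mu$, put $\Psi_\mu(\theta)=E_N[\mu_i\{\bar\psi_i(\theta)\}]$. Suppose that $\Psi_\mu$ is $c$-regular for some $c>0$, with root $\theta_\mu$, and define
$$
\Gamma_\mu=\dot\Psi_\mu(\theta_\mu),\qquad h_i=\mu_i\{\Delta_i(\theta_\mu)\},\qquad e_i=\Delta_i(\theta_\mu)-h_i .
$$
Let $\Pi_i$ be the set of distributions on $\mathcal W$ having the same two margins as $\mu_i$. The *model-based radius* of $\mu$ is
$$
R(\mu)=\max_{V\in\mathcal V_\mu}\rho(\Gamma_\mu,V),\qquad
\mathcal V_\mu=\big\{E_N\{\pi_i(e_ie_i^\top)\}:\ \pi_i\in\Pi_i\text{ for all }i\big\}. \tag{3}
$$
The maximum accounts for the unobservable dependence between the two potential outcomes. We set $R(\mu)=\infty$ if $\Psi_\mu$ is not $c$-regular for any $c$.

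From now on, $\mathcal F_\mu$ consists of two kinds of checks.

First, it contains every entry of $\bar\psi_i(\theta)$ and of its derivative, for $\theta$ in a minimal $1/N$-net of $\Theta$.

Second, when $R(\mu)<\infty$, it contains one check for each $A$ in a minimal $1/N$-net of the symmetric $p\times p$ matrices with unit Frobenius norm. This check has the additive form $f_i(y_1,y_0)=f_{1i}(y_1)+f_{0i}(y_0)$ and satisfies
$$
f_i\ge e_i^\top Ae_i\ \text{ on }\mathcal W,\qquad \mu_i(f_i)=\max_{\pi_i\in\Pi_i}\pi_i(e_i^\top Ae_i). \tag{4}
$$
Such functions exist by linear programming duality. They can be taken uniformly bounded: shift the pair so that $\min f_{0i}=0$, and then lower $f_{1i}$ and $f_{0i}$ in turn as far as the inequality permits.

Thus each candidate has $N^{O(1)}$ checks, all additive and uniformly bounded. Only the margins of the $\mu_i$ enter these definitions.

### 4.2. Model-assisted approach: validity and precision

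Given a working model $\mathcal P$, a tolerance $\delta$ and a pilot size $M$, the *model-assisted strategy* on a set $S$ of $n\le N$ units is as follows.

1. Run a CRE with $\lfloor r_1n\rfloor$ treated units. Form a pilot set $P$ by choosing $\lfloor r_1M\rfloor$ treated units and $M-\lfloor r_1M\rfloor$ control units at random.
2. Estimate $d(\mu,w)$ by replacing $E_N\{f_i(w_i)\}$ in (2) with the treated pilot mean of $f_{1i}(Y_i)$ plus the control pilot mean of $f_{0i}(Y_i)$. Among candidates with estimate at most $2\delta$ and finite radius, let $\hat\mu$ minimize $R(\mu)$. If there is none, report $\Theta$.
3. With $h_i$ computed from $\hat\mu$, let $\hat\theta_{\rm A}$ minimize over $\Theta$ the norm of
$$
\hat\Psi_{\rm A}(\theta)=E_{S\setminus P}\{\psi_{Z_i}(Y_i,X_i;\theta)-(Z_i-r_1)h_i\}. \tag{5}
$$
Report $\mathcal C_{\rm A}=\{\theta:\sqrt n\,\|\theta-\hat\theta_{\rm A}\|_\circ\le R(\hat\mu)+\gamma_N\}$.

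The vanishing constant $\gamma_N$ protects against degenerate limits. The precision of this strategy is governed by
$$
R_{\mathcal P,\delta}(w)=\min\{R(\mu):\mu\in\mathcal P,\ d(\mu,w)\le\delta\},
$$
where an empty minimum is infinite.

**Theorem 2.** *Suppose that $\delta\to0$, $M=o(n)$ and $\log(N|\mathcal P|)=o(M\delta^2)$. There is a sequence $\gamma_N\to0$, not depending on the potential outcomes, for which the model-assisted strategy is valid. Moreover, for uniformly random $S$,*
$$\sqrt n\,\mathrm{rad}(\mathcal C_{\rm A})\le R_{\mathcal P,\delta}(w)+\gamma_N$$
*with probability tending to one, uniformly in $w$.*

We call $(\mathcal P,\delta)$ *subexponential* if $\delta\to0$ and $\log(N|\mathcal P|)=o(N\delta^2)$. Theorem 2 then applies, with a suitable $M$, both for $n=N$ and for some $n$ satisfying (1). Any pair with $\log|\mathcal P|=o(N)$ and $\delta\to0$ becomes subexponential after enlarging $\delta$, which can only decrease $R_{\mathcal P,\delta}$.

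### 4.3. Model-assisted approach: completeness

Our main result is the converse of Theorem 2.

**Theorem 3.** *For every valid strategy whose size satisfies (1), there is a subexponential pair $(\mathcal P,\delta)$ with the following property. If the strategy achieves radius $t_N$ along a regular sequence of populations $w$, then*
$$R_{\mathcal P,\delta}(w)\le t_N+o(1).$$
*Consequently, a CRE on all $N$ units with the model-assisted analysis is valid, and satisfies $\sqrt N\,\mathrm{rad}(\mathcal C_{\rm A})\le t_N+o_{\rm pr}(1)$ along every such sequence.*

The working model depends on the strategy and the covariates, but not on the population. The comparison involves neither an average nor a maximum over populations. Theorem 3 is an existence result, and we do not claim that $\mathcal P$ can be computed quickly.

**Corollary 1** (Achievable precision). *Let $t_N(w)$ be uniformly bounded nonnegative functions of the population. The following are equivalent.*

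*(a) Some valid strategy satisfying (1) achieves radius $t_N(w)$ along every regular sequence.*

*(b) Some subexponential pair satisfies $R_{\mathcal P,\delta}(w)\le t_N(w)+o(1)$ along every regular sequence.*

**Corollary 2** (Simultaneous domination). *For any countable collection of valid strategies satisfying (1), one subexponential pair satisfies the conclusion of Theorem 3 for all of them.*

In particular, for given covariates, one model-assisted analysis matches all such strategies that can be written as computer programs.

**Corollary 3** (Efficiency at the realized population). *Suppose that, for each $N$, the $w_i$ are drawn independently from distributions $\mu_i^0$, and that $\Psi_{\mu^0}$ is $c$-regular for a fixed $c>0$. Fix a valid strategy satisfying (1). Almost surely, every radius $t_N$ that it achieves along the realized populations satisfies $t_N\ge R(\mu^0)-o(1)$. A model-assisted strategy achieves radius $R(\mu^0)$ almost surely.*

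## 5. Average and Individual Treatment Effects

### 5.1. Average treatment effects

Let $\psi_1=y/r_1-\theta$ and $\psi_0=-y/r_0-\theta$, and let $\Theta$ be a sufficiently long interval. Then $\theta_S$ is the average treatment effect, and all sequences of populations are regular. Take $\|\cdot\|_\circ=|\cdot|$, and let $m_{zi}$ and $\sigma_{zi}^2$ be the mean and variance of $Y_i(z)$ under $\mu_i$. The root of (5) is the usual model-assisted estimator with adjustments $m_{zi}$. Moreover,
$$
R(\mu)^2=z_{1-\alpha/2}^2\,E_N\Big(\frac{r_0}{r_1}\sigma_{1i}^2+\frac{r_1}{r_0}\sigma_{0i}^2+2c_i\Big),
$$
where $z_{1-\alpha/2}$ is the Normal quantile and $c_i$ is the largest covariance compatible with the margins of $\mu_i$.

Theorem 3 now says that a short interval requires good predictions. If a valid strategy satisfying (1) achieves radius $z_{1-\alpha/2}\sqrt{v_N}$, then Theorem 3 and Lemma A5 give
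$$
\min_{\mu\in\mathcal P}E_N\Big(\big[r_0\{Y_i(1)-m_{1i}\}+r_1\{Y_i(0)-m_{0i}\}\big]^2\Big)\le r_1r_0v_N+o(1). \tag{6}
$$

Two features of our formulation cannot be removed.

**Proposition 1.** *For the average effect on a binary outcome with $r_1=1/2$, the conclusion of Theorem 3 can fail in each of the following cases:*

*(a) the strategy has size $n=N$;*

*(b) the size satisfies (1), but coverage is required only on average over a random $S$.*

Part (b) shows that Theorem 3 is specific to randomization-based inference. It fails if random sampling of the units may also be used to justify coverage.

### 5.2. Individual treatment effects

Qu, Du and Li (2024) proposed exponential dispersion working models for the individual effects $\tau_i=Y_i(1)-Y_i(0)$. The parameter of such a model solves
$$E_N\{\tau_i\dot v(X_i;\theta)-\dot u(X_i;\theta)\}=0,$$
which corresponds to $\psi_1=y\dot v/r_1-\dot u$ and $\psi_0=-y\dot v/r_0-\dot u$. Here $h_i=(m_{1i}/r_1+m_{0i}/r_0)\dot v(X_i;\theta_\mu)$. At $\theta=\theta_\mu$, equation (5) therefore replaces $\tau_i$ by
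$$
m_{1i}-m_{0i}+Z_i(Y_i-m_{1i})/r_1-(1-Z_i)(Y_i-m_{0i})/r_0 .
$$
Those authors suggested this replacement, and left open both the use of fitted adjustments and their optimal choice. Theorem 2 justifies adjustments selected on a pilot. Theorem 3 shows that they lose nothing against any valid strategy satisfying (1), including for joint regions for several coefficients.

## Supplementary material

The supplementary material after the references contains all proofs.

---

# Supplementary Material

Appendix A1 proves Theorem 1. Appendix A2 gives two lemmas on estimating equations. Appendices A3 and A4 prove Theorems 2 and 3. Appendix A5 proves the corollaries and Proposition 1.

We write $\mathrm{KL}$ for relative entropy, and use its chain rule together with the following standard facts.

- Pinsker's inequality: $\|Q-Q_0\|_1^2\le2\,\mathrm{KL}(Q\|Q_0)$.
- The variational inequality: $E_Q(X)\le\mathrm{KL}(Q\|Q_0)+\log E_{Q_0}(e^X)$.
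- Superadditivity: relative entropy from a product distribution is at least the sum of the marginal relative entropies.
- Hoeffding's (1963) inequality: if $X$ is a centered average of $m$ variables in $[0,1]$, either independent or sampled without replacement, then $E(e^{aX})\le e^{a^2/(8m)}$.
- Anderson's (1955) inequality: for centered Gaussian $G$, $\mathrm{pr}(\|G-x\|_\circ\le t)\le\mathrm{pr}(\|G\|_\circ\le t)$ for all $x$ and $t$.
- The finite population central limit theorem (Li and Ding 2017, Theorem 5): consider a CRE on $n$ units with treated fraction tending to $r\in(0,1)$. If bounded vectors $a_i$ have finite population covariance tending to $V$, then $n^{-1/2}\sum_i(Z_i-EZ_i)a_i$ converges in distribution to $\mathcal N(0,r(1-r)V)$.

Anderson's inequality shows that $\rho(\Gamma,V)$ is nondecreasing in $V$ in the positive semidefinite order. The variable $\|G\|_\circ$ is either identically zero or has a continuous, strictly increasing distribution function on $[0,\infty)$. Its quantile is therefore continuous in the covariance of $G$, and uniformly continuous on bounded sets of covariances.

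## A1. Proof of Theorem 1

Put $q=|\mathcal W|$, $\eta=\varepsilon/5$ and $k=\lceil1+q^2/\eta^5\rceil$. For a distribution $Q$ on $\mathcal W^N$ with unit-level marginals $\nu_i$, define
$$
D(Q)=E\ \mathrm{KL}\Big(Q_T\,\Big\|\,\prod_{i\in T}\nu_i\Big),
$$
where $T$ is a uniform set of $kn$ units and $Q_T$ is the marginal of $Q$ on $T$. The relative entropy here is called the total correlation of $W_T$.

### A1.1. Lemmas

The first lemma is a form of the correlation rounding inequality cited in §1.

**Lemma A1.** *Let $b\ge1$ be an integer with $b+kn\le N$. Any distribution on $\mathcal W^N$ has an event of probability at least $q^{-b}/2$ such that the conditional distribution $Q$ given this event satisfies $D(Q)\le(kn)^2(\log q)/b$.*

*Proof.* Let $m=kn$, and order the units at random. Let $H_j$ be the conditional entropy of the $(j+1)$th coordinate given the first $j$, averaged over orderings. Then $\log q\ge H_0\ge H_1\ge\cdots\ge0$.

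Given the first $j$ coordinates, the next $m$ have mean conditional total correlation $\sum_{l=0}^{m-1}(H_j-H_{j+l})$. Summing over $0\le j<b$ and telescoping gives at most $m^2(\log q)/2$. Hence there is a set $I$ with $|I|<b$ such that, given $W_I$, a uniform set of $m$ other units has mean conditional total correlation at most $m^2(\log q)/(2b)$.

The same bound holds for a uniform set $T$ of $m$ units chosen from all $N$. Indeed, coordinates in $I$ are conditionally constant, and enlarging $T\setminus I$ to a uniform $m$-subset of $I^c$ cannot decrease total correlation.

By Markov's inequality, the values of $W_I$ whose conditional distribution has $D(Q)\le m^2(\log q)/b$ carry probability at least $1/2$. There are at most $q^b$ values, so one of them has probability at least $q^{-b}/2$. $\square$

The second lemma is a version of the splitting device of Nummelin (1978) with control of relative entropy.

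**Lemma A2.** *For each distribution $\nu$ on $\mathcal W$, there is a distribution $\mu$ within total variation distance $\eta$ of $\nu$, and a map $\sigma\mapsto\sigma^\dagger$ from distributions on $\mathcal W$ to distributions on $\mathcal W\cup\{*\}$, such that*

*(a) drawing from $\sigma^\dagger$, and replacing $*$ by a fresh draw from $\mu$, gives a draw from $\sigma$;*

*(b) $\nu^\dagger(*)\ge1-2\eta$;*

*(c) $\mathrm{KL}(\sigma^\dagger\|\nu^\dagger)\le k\,\mathrm{KL}(\sigma\|\nu)$ for all $\sigma$.*

*Proof.* Let $\mathcal H=\{x:\nu(x)\ge\eta/q\}$, so that $\nu(\mathcal H)\ge1-\eta$, and let $\mu=\nu(\cdot\mid\mathcal H)$. If $\sigma\ge(1-\eta)\nu$ on $\mathcal H$, set
$$
\sigma^\dagger(*)=(1-\eta)\nu(\mathcal H),\qquad \sigma^\dagger(x)=\sigma(x)-(1-\eta)\nu(x)1\{x\in\mathcal H\}.
$$
Otherwise set $\sigma^\dagger=\sigma$. Parts (a) and (b) are immediate. We prove (c) separately in the two cases.

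In the first case, write relative entropy as a sum of the nonnegative terms $a\log(a/a')-a+a'$, each of which is at most $(a-a')^2/a'$. The symbol $*$ contributes zero. Points outside $\mathcal H$ contribute the same amount as they do to $\mathrm{KL}(\sigma\|\nu)$. On $\mathcal H$ we have $\nu^\dagger\ge\eta^2/q$ and $\sigma^\dagger-\nu^\dagger=\sigma-\nu$. These points therefore contribute at most
$$q\eta^{-2}\|\sigma-\nu\|_1^2\le2q\eta^{-2}\,\mathrm{KL}(\sigma\|\nu).$$
Since $1+2q\eta^{-2}\le k$, (c) follows.

In the second case, $\nu^\dagger\ge\eta\nu$ on $\mathcal W$, so $\mathrm{KL}(\sigma^\dagger\|\nu^\dagger)\le\mathrm{KL}(\sigma\|\nu)+\log(1/\eta)$. Some $x\in\mathcal H$ has $\nu(x)-\sigma(x)>\eta^2/q$, and thus $\mathrm{KL}(\sigma\|\nu)\ge2\eta^4/q^2$ by Pinsker's inequality. Since $\log(1/\eta)\le1/\eta$, (c) follows again. $\square$

The third lemma is the main step. Splitting one coordinate multiplies its relative entropy by at most $k$, and discarding $k-1$ other coordinates pays for the increase.

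**Lemma A3.** *Let $Q$ have marginals $\nu_i$, let $\mu_i$ be obtained from $\nu_i$ by Lemma A2, and suppose $kn\le N$. If $W\sim Q$ and $S$ is an independent uniform set of $n$ units, then $(S,W_S)$ has the two-step representation in §3, with $E|U|\le D(Q)+4\eta n$.*

*Proof.* Draw a uniform set $T$ of $kn$ units, and divide it at random into blocks $B_1,\ldots,B_n$ of size $k$. Choose $s_j$ uniformly from $B_j$, independently over $j$. Then $S=\{s_1,\ldots,s_n\}$ is uniform.

Given the blocks, we define recursively a distribution $Q_j$, depending only on $s_1,\ldots,s_j$, for a vector
$$
(\tilde W_{s_1},\ldots,\tilde W_{s_j},W_{B_{j+1}},\ldots,W_{B_n}),\qquad \tilde W_i\in\mathcal W\cup\{*\}.
$$
Start with $Q_0=Q_T$. Given $Q_{j-1}$, let $O$ collect its coordinates outside $B_j$. For $i\in B_j$, let $\sigma_i$ be the conditional distribution of $W_i$ given $O$. To sample from $Q_j$, draw $O$ from its distribution under $Q_{j-1}$, and then draw $\tilde W_{s_j}$ from $\sigma_{s_j}^\dagger$, where the splitting is relative to $\nu_{s_j}$. The other units of $B_j$ are discarded.

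First, we verify the representation. Say that a star in position $i$ is *filled* when it is replaced by an independent draw from $\mu_i$. By Lemma A2(a), filling position $s_j$ turns $Q_j$ into the marginal of $Q_{j-1}$ on $(O,W_{s_j})$. By induction, filling all stars in $Q_j$ gives the corresponding marginal of $Q$. In particular, filling $Q_n$ gives exactly $Q_S$. This is the required representation, with $U=\{i\in S:\tilde W_i\ne*\}$.

Second, we control relative entropy. Use the product reference distribution with factor $\nu_i^\dagger$ for each coordinate $\tilde W_i$ and factor $\nu_i$ for each coordinate $W_i$. Let $D_j$ be the relative entropy of $Q_j$ from this reference, and let $D^O$ be that of $O$ at step $j$. The chain rule and superadditivity give
$$
D_{j-1}\ge D^O+\sum_{i\in B_j}E\,\mathrm{KL}(\sigma_i\|\nu_i),
$$
where the expectation is over $O$. The chain rule and Lemma A2(c) give
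$$
D_j\le D^O+k\,E\,\mathrm{KL}(\sigma_{s_j}\|\nu_{s_j}).
$$
Because $s_j$ is uniform on $k$ units, the average of $D_j$ over $s_j$ is at most $D_{j-1}$. Averaging over all the random choices gives $E(D_n)\le E(D_0)=D(Q)$.

Third, we count the exceptional units. By the variational inequality and Lemma A2(b),
$$
E_{Q_n}|U|\le D_n+n\log\{1+2\eta(e-1)\}\le D_n+4\eta n .
$$
Taking expectations proves the lemma. $\square$

### A1.2. Proof of the theorem

Let $b=\lceil k^2n(\log q)/\eta\rceil$. Choose $K$, depending only on $\varepsilon$ and $q$, so that $b+kn\le Kn$ and $1+4q^b\log q\le e^{Kn}$ for all $n\ge1$.

First, let $\mathcal A'$ be any nonempty subset of $\mathcal A$. Apply Lemma A1 to the uniform distribution on $\mathcal A'$. The resulting $Q$ is uniform on at least a fraction $q^{-b}/2$ of $\mathcal A'$, and $D(Q)\le\eta n$. By Lemma A3, $\mathcal A$ imitates the associated candidate $\mu$ within $5\eta=\varepsilon$.

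Second, we show that $\mu$ fits many members of $\mathcal A'$. Put
$$\xi_T=\max_{f\in\mathcal F_\mu}\big|E_T\{f_i(W_i)-\nu_i(f_i)\}\big|,$$
and define $\xi_N$ in the same way using all units. For $a>0$ and $|T|=kn$, Hoeffding's inequality bounds the expectation of $e^{a\xi_T}$ under $\prod_i\nu_i$ by $2e^ne^{a^2/(8kn)}$. Jensen's inequality over a uniform $T$, followed by the variational inequality, gives
$$
aE_Q(\xi_N)\le aE(\xi_T)\le D(Q)+n+\log2+\frac{a^2}{8kn}\le3n+\frac{a^2}{8kn}.
$$
Optimizing over $a$ yields $E_Q(\xi_N)\le\{3/(2k)\}^{1/2}\le\eta$. Hence $\xi_N\le2\eta$ with $Q$-probability at least $1/2$. On this event, $d(\mu,W)\le\xi_N+\eta\le\varepsilon$. Thus $\mu$ fits at least a fraction $q^{-b}/4$ of $\mathcal A'$.

Finally, start from $\mathcal A'=\mathcal A$, add $\mu$ to $\mathcal P$, remove the populations with $d(\mu,w)\le\varepsilon$, and repeat. Since $|\mathcal A|\le q^N$, no population remains after $1+4q^bN\log q\le Ne^{Kn}$ steps. This proves Theorem 1. $\square$

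## A2. Technical lemmas for estimating equations

Convergence in $C^1$ means uniform convergence on $\Theta$ of a map and its derivative. By Condition 1, for the averages considered below, pointwise convergence in probability of the map and its derivative implies convergence in $C^1$ in probability.

**Lemma A4.** *Let $\Psi$ be a sequence of $c$-regular maps with uniformly bounded second derivatives, roots $\theta^*$ and derivatives $\Gamma=\dot\Psi(\theta^*)$. If $\tilde\Psi-\Psi\to0$ in $C^1$, then $\tilde\Psi$ is eventually $c/2$-regular, and its root satisfies*
$$\tilde\theta-\theta^*=-\{\Gamma^{-1}+o(1)\}\tilde\Psi(\theta^*).$$

*Proof.* Regularity implies $\|\Gamma^{-1}\|\le1/c$. There is a fixed $a\in(0,c)$ such that, eventually, the derivative of $\tilde\Psi$ is within $c/2$ of $\Gamma$ on the closed ball of radius $a$ about $\theta^*$. Since $\tilde\Psi(\theta^*)\to0$, the map $\theta\mapsto\theta-\Gamma^{-1}\tilde\Psi(\theta)$ is eventually a contraction of this ball into itself, with constant $1/2$. Its fixed point $\tilde\theta$ satisfies $\tilde\theta-\theta^*\to0$.

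Inside the ball, the derivative bound gives $\|\tilde\Psi(\theta)\|\ge(c/2)\|\theta-\tilde\theta\|$. Outside it, the same inequality eventually follows from $\|\tilde\Psi(\theta)\|\ge c\|\theta-\theta^*\|-o(1)$. Integrating the derivative of $\tilde\Psi$ from $\theta^*$ to $\tilde\theta$ gives the expansion. $\square$

**Lemma A5.** *Let $(\nu_i:i\in S)$ be distributions on $\mathcal W$, possibly point masses. Suppose that $\Psi_\nu=E_S\{\nu_i(\bar\psi_i)\}$ is $c$-regular, with root $\theta_\nu$ and derivative $\Gamma_\nu$ there. Suppose that the candidate $\mu$ satisfies*
$$\max_{f\in\mathcal F_\mu}\big|E_S\{\nu_i(f_i)\}-E_N\{\mu_i(f_i)\}\big|\to0 .$$
*Then $\Psi_\mu$ is eventually $c/2$-regular. Moreover, with $\tilde e_i=\Delta_i(\theta_\nu)-h_i$ and $\tilde V=E_S\{\nu_i(\tilde e_i\tilde e_i^\top)\}$,*
$$\rho(\Gamma_\nu,\tilde V)\le R(\mu)+o(1).$$

*Proof.* The first kind of check gives $\Psi_\mu-\Psi_\nu\to0$ in $C^1$. By Lemma A4, $\Psi_\mu$ is eventually $c/2$-regular, $\theta_\mu-\theta_\nu\to0$ and $\Gamma_\mu-\Gamma_\nu\to0$. In particular, $\tilde e_i-e_i\to0$ uniformly.

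For $A$ in the net and its check $f$, (4) gives, uniformly in $A$,
$$
\mathrm{tr}(A\tilde V)\le E_S\{\nu_i(f_i)\}+o(1)=E_N\{\mu_i(f_i)\}+o(1)=\max_{V\in\mathcal V_\mu}\mathrm{tr}(AV)+o(1).
$$
By boundedness, the inequality between the two ends extends to all symmetric $A$ of unit norm. The set $\mathcal V_\mu$ is compact and convex, so the separating hyperplane theorem shows that its distance from $\tilde V$ tends to zero. Uniform continuity of $\rho$ completes the proof. $\square$

## A3. Proof of Theorem 2

First, we study the selection step. Given $S$, each pilot arm is a simple random sample from $S$. There are $|\mathcal P|N^{O(1)}$ checks in total. By Hoeffding's inequality and a union bound, all their pilot estimates are within $\delta/2$ of $E_S\{f_i(w_i)\}$ with probability tending to one, uniformly in $S$ and $w$.

When $S$ is uniform, the same argument places all the $E_S\{f_i(w_i)\}$ within $\delta/2$ of $E_N\{f_i(w_i)\}$. On these two events, every candidate with $d(\mu,w)\le\delta$ has estimated lack of fit at most $2\delta$. This proves the bound on the radius.

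Second, we prove coverage when $\gamma_N$ is replaced by a fixed $\gamma>0$. Take any sequence of fixed $(S,w)$ with $\Psi_S$ being $c$-regular. Since $P$ is a simple random sample from $S$,
$$\Psi_{S\setminus P}(\theta_S)=-\frac{M}{n-M}\Psi_P(\theta_S)=O_{\rm pr}(\sqrt M/n).$$
Thus, with probability tending to one, the pilot estimates are accurate to $\delta/2$ and $\sqrt n\|\Psi_{S\setminus P}(\theta_S)\|\le(M/n)^{1/4}$. Condition on any sequence of pilots and pilot assignments having these properties.

If no candidate is selected, the region covers. Otherwise, Lemma A5 applies to $\hat\mu$, with $\nu_i$ the point mass at $w_i$. Writing $\Gamma=\dot\Psi_S(\theta_S)$, we obtain
$$\rho(\Gamma,\tilde V)\le R(\hat\mu)+o(1). \tag{A1}$$

Conditionally, the $h_i$ are fixed, and the remaining assignments form a CRE with treated fraction $r_1+O(1/n)$. We can rewrite (5) as
$$
\hat\Psi_{\rm A}(\theta)=\Psi_{S\setminus P}(\theta)+E_{S\setminus P}\big[(Z_i-r_1)\{\Delta_i(\theta)-h_i\}\big].
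$$
Hence $\hat\Psi_{\rm A}-\Psi_S\to0$ in $C^1$ in probability. Lemma A4 gives
$$
\sqrt n(\hat\theta_{\rm A}-\theta_S)=-\Gamma^{-1}\sqrt n\,E_{S\setminus P}\{(Z_i-r_1)\tilde e_i\}+o_{\rm pr}(1).
$$

Every subsequence has a further subsequence along which $r_1$, $\Gamma$, $\tilde V$ and the finite population covariance of the $\tilde e_i$ over $S\setminus P$ converge. The limit of this covariance is at most the limit of $\tilde V$. The finite population central limit theorem, the monotonicity of $\rho$ and (A1) now give conditional coverage at least $1-\alpha-o(1)$. All sequences were arbitrary, so the unconditional coverage bound holds uniformly over $c$-regular cases.

Finally, choose increasing integers $N_j$ such that, for $N\ge N_j$ and $\gamma=c=1/j$, the worst coverage is at least $1-\alpha-1/j$. Set $\gamma_N=1/j$ for $N_j\le N<N_{j+1}$. Then Condition 3 holds for every $c>0$. Condition 2 holds for the CRE by Chebyshev's inequality. This proves Theorem 2. $\square$

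## A4. Proof of Theorem 3

### A4.1. A lower bound for independent outcomes

The next lemma adapts the classical Hájek–Le Cam argument. A coupling is needed because the target $\theta_S$ depends on the realized potential outcomes.

**Lemma A6.** *Consider a valid strategy of size $n\to\infty$ and a fixed sequence of sets $S$. Draw $W_i\sim\pi_i$ for $i\in S$, independently of each other and of the assignments. Suppose that $\Psi_\pi=E_S\{\pi_i(\bar\psi_i)\}$ is $c$-regular, with root $\theta_\pi$ and derivative $\Gamma_\pi$ there, and let $V_\pi=E_S[\mathrm{Cov}_{\pi_i}\{\Delta_i(\theta_\pi)\}]$. If $t_N$ is bounded and $\mathrm{pr}\{\sqrt n\,\mathrm{rad}(\mathcal C)>t_N\}\to0$, then*
$$\rho(\Gamma_\pi,V_\pi)\le t_N+o(1).$$

*Proof.* Passing to subsequences, assume that $r_1$ converges, $t_N\to t$, $\Gamma_\pi\to\Gamma$ and $r_1r_0V_\pi\to FF^\top$, where $F$ is a $p\times s$ matrix of full column rank. If $s=0$, there is nothing to prove. Otherwise define
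$$
g_i=(F^\top F)^{-1}F^\top\big[\Delta_i(\theta_\pi)-\pi_i\{\Delta_i(\theta_\pi)\}\big],\qquad G_n=n^{-1/2}\sum_{i\in S}(Z_i-r_1)g_i .
$$

First, we introduce local alternatives. Given $Z$, the summands of $G_n$ are independent, centered and bounded. Since
$$(Z_i-r_1)^2=r_1r_0+(r_0-r_1)(Z_i-r_1),$$
Condition 2 shows that the conditional covariance of $G_n$ tends in probability to $I_s$. The Lindeberg central limit theorem gives $G_n\to\mathcal N(0,I_s)$ in distribution.

Fix $u\in\mathbb R^s$, put $a_i=u^\top g_i$, and define
$$
L_u=\prod_{i\in S}\{1+(Z_i-r_1)a_i/\sqrt n\}.
$$
For large $n$, $L_u$ is positive, $E(L_u\mid Z)=1$, and $E(L_u^2)$ is bounded. Expanding its logarithm gives
$$L_u=\varphi(G_n-u)/\varphi(G_n)+o_{\rm pr}(1), \tag{A2}$$
where $\varphi$ is the standard Normal density on $\mathbb R^s$. Let $\mathrm{pr}_u$ be the distribution of $(W,Z)$ with density $L_u$ relative to $\mathrm{pr}$. Because $E(L_u^2)$ is bounded, events with vanishing probability under $\mathrm{pr}$ also have vanishing probability under $\mathrm{pr}_u$.

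Second, we realize the observed data under $\mathrm{pr}_u$ as a properly randomized experiment on another population $W'$. Take a constant $\kappa$ exceeding all possible values of $|a_i|$. Draw $Z$ from the design, and independently mark each unit with probability $\kappa/\sqrt n$.

- For an unmarked unit, draw $W_i=W_i'$ from $\pi_i$.
- For a marked unit, independently draw $W_i^1$ and $W_i^0$, where $W_i^z$ has density $1+(z-r_1)a_i/\kappa$ relative to $\pi_i$. Set $W_i=W_i^{Z_i}$. Let $W_i'$ have the treatment outcome of $W_i^1$ and the control outcome of $W_i^0$.

Then $(W,Z)$ has distribution $\mathrm{pr}_u$. The populations $W$ and $W'$ produce identical observed data, and $W'$ is independent of $Z$.

Both $\Psi_S$ and its counterpart $\Psi_S'$ for $W'$ approach $\Psi_\pi$ in $C^1$ in probability. By Lemma A4 they are $c/2$-regular with probability tending to one. Denote their roots by $\theta_S$ and $\theta_S'$, defined arbitrarily on the remaining events. Applying Condition 3 conditionally on $W'$ gives
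$$\mathrm{pr}_u(\theta_S'\in\mathcal C)\ge1-\alpha-o(1). \tag{A3}$$

Third, we compute the change in the estimand. Evaluate all estimating functions at $\theta_\pi$. Given $Z$, for a marked unit, the means of $\bar\psi_i$ at $W_i'$ and at $W_i$ are, respectively,
$$
\pi_i(\bar\psi_i)+\kappa^{-1}r_1r_0\,\pi_i(\Delta_ia_i)
\quad\text{and}\quad
\pi_i(\bar\psi_i)+\kappa^{-1}(Z_i-r_1)\,\pi_i(\bar\psi_ia_i).
$$
Unmarked units contribute nothing to the difference. Therefore $\sqrt n(\Psi_S'-\Psi_S)(\theta_\pi)$ has conditional covariance $O(n^{-1/2})$ and conditional mean
$$
r_1r_0V_\pi F(F^\top F)^{-1}u-E_S\{(Z_i-r_1)\pi_i(\bar\psi_ia_i)\}.
$$
By Condition 2, this mean tends in probability to $Fu$. Also, $\sqrt n\,\Psi_S(\theta_\pi)$ is bounded in probability under $\mathrm{pr}$, and hence under $\mathrm{pr}_u$. Applying Lemma A4 to both populations gives
$$\sqrt n(\theta_S'-\theta_S)\to-\Gamma^{-1}Fu\quad\text{in probability}. \tag{A4}$$

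Fourth, we average over the alternatives. Fix $\varepsilon>0$. Let $\mathcal E_u$ be the event that $\sqrt n\,\mathrm{rad}(\mathcal C)\le t+\varepsilon$ and that some $\theta\in\mathcal C$ satisfies
$$\|\sqrt n(\theta-\theta_S)+\Gamma^{-1}Fu\|_\circ<\varepsilon .$$
This event depends only on $(W,Z)$. The assumption on the radius, (A3) and (A4) give $\mathrm{pr}_u(\mathcal E_u)\ge1-\alpha-o(1)$.

By (A2) and the uniform integrability of $L_u$, $G_n$ converges to $\mathcal N(u,I_s)$ under $\mathrm{pr}_u$, and for each $b>0$,
$$
\liminf E\Big[\frac{\varphi(G_n-u)}{\varphi(G_n)}\,1\{\mathcal E_u,\ \|G_n-u\|\le b\}\Big]\ge1-\alpha-\mathrm{pr}(\chi_s^2>b^2). \tag{A5}
$$

For each value of $(W,Z)$, the set of $u$ for which $\mathcal E_u$ occurs is contained in $\{u:\|\Gamma^{-1}Fu-x\|_\circ\le t+3\varepsilon\}$ for some $x$. Anderson's inequality therefore gives
$$
\int\varphi(G_n-u)1\{\mathcal E_u\}\,du\le\beta,\qquad \beta=\mathrm{pr}\big(\|\Gamma^{-1}FG\|_\circ\le t+3\varepsilon\big),\quad G\sim\mathcal N(0,I_s).
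$$
Consequently, the integral over $\|u\|\le a$ of the expectation in (A5) is at most
$$\beta\,E\big[1\{\|G_n\|\le a+b\}/\varphi(G_n)\big].$$
This converges to $\beta$ times the volume of a ball of radius $a+b$. Fatou's lemma now yields
$$\{1-\alpha-\mathrm{pr}(\chi_s^2>b^2)\}\,a^s\le\beta\,(a+b)^s .$$

Letting $a\to\infty$ and then $b\to\infty$ gives $\beta\ge1-\alpha$. Hence the $1-\alpha$ quantile of $\|\Gamma^{-1}FG\|_\circ$ is at most $t+3\varepsilon$. This quantile is the limit of $\rho(\Gamma_\pi,V_\pi)$, and $\varepsilon$ was arbitrary. $\square$

### A4.2. Proof of the theorem

First, we construct the working model. By (1), we can choose $\varepsilon_N\to0$ so slowly that $K(\varepsilon_N,|\mathcal Y|)\,n=o(N)$. Also by (1), each list of checks eventually has at most $e^n$ members. A fixed affine transformation places all checks in $[0,1]$.

For integers $0\le j\le N^2$ and $0\le l\le N$, define
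$$
\mathcal A_{jl}=\big\{w:\ \mathrm{pr}_w\{\sqrt n\,\mathrm{rad}(\mathcal C)>j/N\}\le l/N\big\},
$$
where the probability is over a uniform $S$ and the assignments. Apply Theorem 1 with $\varepsilon=\varepsilon_N$ to each $\mathcal A_{jl}$, and let $\mathcal P$ be the union of the resulting working models. Then $\log|\mathcal P|=o(N)$. On the original scale of the checks, the lack of fit in Theorem 1(a) is $O(\varepsilon_N)$. Choose $\delta\to0$ large enough to exceed this bound and to make $(\mathcal P,\delta)$ subexponential.

Second, suppose that the strategy achieves radius $t_N$ along a regular sequence $w$. There are $j$ and $l$ such that
$$j/N=t_N+o(1),\qquad l/N\to0,\qquad w\in\mathcal A_{jl}.$$
Theorem 1 provides $\mu\in\mathcal P$ with $d(\mu,w)\le\delta$ that is imitated by $\mathcal A_{jl}$ within $\varepsilon_N$. By Lemma A5, $\Psi_\mu$ is eventually $c$-regular for a fixed $c>0$. It suffices to prove $R(\mu)\le t_N+o(1)$. Let $\pi_i^*\in\Pi_i$ attain the maximum in (3), and put $V^*=E_N\{\pi_i^*(e_ie_i^\top)\}$.

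Third, we pass to independent outcomes. Under any distribution on $\mathcal A_{jl}$, the event $\{\sqrt n\,\mathrm{rad}(\mathcal C)>j/N\}$ has probability at most $l/N$. In the two-step representation, the following quantities therefore tend to zero in probability:

- the conditional probability of this event given $(S,U,W_U)$, by Markov's inequality;
- the fraction $|U|/n$, again by Markov's inequality;
- the $C^1$ distance between $E_S\{\mu_i(\bar\psi_i)\}$ and $\Psi_\mu$, because $S$ is uniform;
- the difference $E_S\{\pi_i^*(e_ie_i^\top)\}-V^*$, for the same reason.

Fix a sequence of values of $(S,U,W_U)$ along which all four quantities tend to zero. Given these values, the outcomes outside $U$ are exactly independent, with distributions $\mu_i$.

Finally, let $\pi_i$ be the point mass at $W_i$ for $i\in U$, and let $\pi_i=\pi_i^*$ for $i\in S\setminus U$. Each unit reveals only one potential outcome, and $\pi_i^*$ has the same margins as $\mu_i$. Replacing $\mu_i$ by $\pi_i^*$ thus leaves the distribution of the observed data unchanged. Hence, under $\prod_i\pi_i$,
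$$\mathrm{pr}\{\sqrt n\,\mathrm{rad}(\mathcal C)>j/N\}\to0 .$$

Moreover, $\Psi_\pi-\Psi_\mu\to0$ in $C^1$. By Lemma A4, $\Psi_\pi$ is eventually $c/2$-regular, $\theta_\pi-\theta_\mu\to0$ and $\Gamma_\pi-\Gamma_\mu\to0$. Since $\pi_i^*(e_i)=0$ and $|U|=o(n)$, we also have $V_\pi-V^*\to0$. Lemma A6 gives
$$
R(\mu)=\rho(\Gamma_\mu,V^*)=\rho(\Gamma_\pi,V_\pi)+o(1)\le t_N+o(1).
$$
This proves the first assertion of Theorem 3. The second follows from Theorem 2 with $n=N$. $\square$

## A5. Proofs of Corollaries 1–3 and Proposition 1

*Proof of Corollary 1.* Theorem 3 shows that (a) implies (b). Conversely, for a subexponential pair we can choose $M=o(n)$ and $n=o(N)$ with $\log(N|\mathcal P|)=o(M\delta^2)$. This $n$ satisfies (1), and Theorem 2 gives (a). $\square$

*Proof of Corollary 2.* Let $(\mathcal P^j,\delta^j)$ be the pair given by Theorem 3 for strategy $j$. Take $J_N\to\infty$ so slowly that $\mathcal P=\bigcup_{j\le J_N}\mathcal P^j$ has $\log|\mathcal P|=o(N)$ and $\delta=\max_{j\le J_N}\delta^j$ tends to zero. Enlarge $\delta$ to make the pair subexponential. For each fixed $j$, we eventually have $R_{\mathcal P,\delta}\le R_{\mathcal P^j,\delta^j}$ at every population. $\square$

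*Proof of Corollary 3.* Take $(\mathcal P,\delta)$ from Theorem 3. The candidates in $\mathcal P\cup\{\mu^0\}$ have $e^{o(N)}$ checks in total. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$E_N\{f_i(w_i)-\mu_i^0(f_i)\}\to0$$
uniformly over these checks. In particular, the realized sequence is regular, by Lemma A4.

Let $\nu_i$ attain the maximum in (3) for $\mu^0$. Since checks are additive, $\nu_i(f_i)=\mu_i^0(f_i)$. Lemma A5 therefore applies to these $\nu_i$ and any sequence $\mu\in\mathcal P$ with $d(\mu,w)\le\delta$. A second moment matrix dominates the corresponding covariance matrix, so
$$R(\mu^0)\le\rho(\Gamma_\nu,\tilde V)\le R(\mu)+o(1).$$
Theorem 3 now gives the lower bound.

For attainment, take $\mathcal P=\{\mu^0\}$ and $\delta=N^{-1/4}$. By the same two tools, almost surely $d(\mu^0,w)\le\delta$ for all large $N$, and Theorem 2 applies. $\square$

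*Proof of Proposition 1.* Let $N$ be a multiple of four, take $\Theta=[-2,2]$, and use the CRE. In each case we construct a strategy whose radius is $o(n^{-1/2})$ uniformly on a set $\mathcal A$ of at least $2^{N/2}$ populations, all with $Y_i(1)=Y_i(0)$ for every $i$.

This contradicts the conclusion of Theorem 3. Indeed, (6) with $v_N=0$ would hold along every sequence in $\mathcal A$, and hence uniformly on $\mathcal A$. Rounding $(m_{1i}+m_{0i})/2$ would then recover each member of $\mathcal A$, up to $o(N)$ entries, from one of $e^{o(N)}$ vectors. That would imply $|\mathcal A|=e^{o(N)}$.

For (a), report $[-N^{-3/4},N^{-3/4}]$ if $\sum_iY_i=N/4$, and report $\Theta$ otherwise. We check coverage in three cases.

- If $|\theta_N|\le N^{-3/4}$, the region always covers.
- If $|\theta_N|>0.9$, the observed total is at least $0.4N$, so the region is $\Theta$.
- Otherwise, $\sum_i(\tau_i-\theta_N)^2\ge N(|\theta_N|-\theta_N^2)\ge0.1N^{1/4}$. Since the $\tau_i$ are bounded, $\max_i(\tau_i-\theta_N)^2/\sum_i(\tau_i-\theta_N)^2\to0$. This is Hájek's condition for the standardized total $\sum_iY_i(0)+\sum_iZ_i\tau_i$ to be asymptotically Normal (Li and Ding 2017, Theorem 1). The probability that the total equals $N/4$ therefore tends to zero uniformly.

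The strategy is thus valid. It reports the short interval on all $\binom N{N/4}\ge2^{N/2}$ populations with no effects and exactly $N/4$ outcomes equal to one.

For (b), arrange the units in $N/2$ fixed pairs, and let $n\sim N^{0.9}$ be even. Report $[-N^{-1/2},N^{-1/2}]$ if the observed outcomes agree within every pair contained in $S$, and report $\Theta$ otherwise.

If at most $N^{0.3}$ pairs contain a unit with nonzero effect, then $|\theta_S|\le2N^{0.3}/n<N^{-1/2}$ for large $N$, and the region covers. Otherwise, for each such pair choose an assignment of its two units that makes their outcomes differ. The probability that one pair lies in $S$ and receives its chosen assignment is $\{1+o(1)\}\{n/(2N)\}^2$. For two distinct pairs jointly, it is $\{1+o(1)\}\{n/(2N)\}^4$. The number of these occurrences thus has a diverging mean and a variance negligible relative to its squared mean. By Chebyshev's inequality, the region is $\Theta$ with probability tending to one.

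Coverage averaged over $S$ therefore tends to one uniformly. The short interval is always reported on the $2^{N/2}$ populations with no effects and equal outcomes within pairs, and its radius is $o(n^{-1/2})$. $\square$
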